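\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bw}{\bm{\omega}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\bias}{bias}

\begin{document}

\title{A short proof of the convergence rates for flat-top estimators
of $s$-th order spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Berg and Politis on the bias and mean square error of
flat-top spectral estimators is derived from one two-term inequality.
The proof replaces time averages by their means, one at a time, and
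covers sample cumulants of every order. The original statement needs
corrections; in particular, its rate $(\log N)/N$ must read
$(\log N)^{s-1}/N$. The corrected theorem is proved, and each
correction is justified by a counterexample.
\end{abstract}

\section{Introduction}

Lag-window estimators of higher-order spectra have a well-developed
asymptotic theory \cite{BR,LRa,LRb}. Politis and Romano \cite{PR}
reduced the bias of the ordinary spectral estimator by making the
window flat near the origin. Berg and Politis \cite[Theorem 1]{BP}
extended this to spectra of any order $s$, with the mean unknown. They
gave rates for the bias and mean square error (MSE) when the cumulants
decay polynomially, decay geometrically, or vanish beyond a finite
lag. A second-order analogue for functional data is in \cite{ZP}.

The proof in \cite{BP} first expands the effect of the sample means
into $2^s-1$ multiple sums. It then divides the bias into four pieces,
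due to the window, the ends of the sample, the unobserved lags, and
the estimated mean. The expansion concerns central moments, which
coincide with cumulants only for $s\le3$.

The proof given here has two steps. First, replacing a time average by
its mean inside a product changes the expectation by a single
covariance, and this shows that the sample cumulant is nearly
unbiased. Second, the triangle inequality bounds the bias of the
spectral estimator by a tail sum of the cumulants plus $O(M^{s-1}/N)$,
where $M$ is the bandwidth and $N$ the sample size. The multiple sums
disappear, as do the separate sums for the ends of the sample and for
the unobserved lags. The same argument covers $s\ge4$.

The ingredients are classical. Controlling lag-window bias through
moments of the covariances goes back to Parzen \cite{P}, and the use
of the flat top to \cite{PR}. Replacement of one variable at a time is
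familiar from Lindeberg's method, and the cancellation used for
$s\ge4$ is the simplest case of the Leonov--Shiryaev formula
\cite{LS}. The two-term split is standard for tapered estimators; see,
e.g., \cite[Section 2.3]{TZHW}. Lii and Rosenblatt \cite{LRa,LRb}
studied spectral estimators built from sample cumulants, and the case
of Lemma \ref{lem} with $s=2$ and known mean appears in
\cite[Lemma A.1]{DSY}. No priority is claimed for the order of
magnitude in that lemma.

Read literally, the theorem in \cite{BP} is false.\footnote{All
comparisons are with the arXiv version. The text of the journal
version was not consulted.} Its MSE rate under geometric decay fails
for every $s\ge3$, and its smallest permitted bandwidth constant needs
a side condition. Its summability assumptions must also be made more
precise. Remark \ref{rmk:changes} lists the changes. Every other rate
is proved as originally stated.

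Section 2 defines the estimator and states the theorem. Section 3
contains the counterexamples, which the proof does not use, and
Section 4 concludes. The whole proof is in Appendix A.

\section{Bias and mean square error of a flat-top estimator}

Fix $s\ge2$ and any norm on $\bR^{s-1}$. Let $\{\bm{X}_t\}$ be an
$\bR^r$-valued time series whose joint moments of order at most $s$
exist and are invariant under time shifts. It is observed at
$t=1,\ldots,N$, and its mean is unknown. Choose components
$a_1,\ldots,a_s$, not necessarily distinct, and abbreviate
$X_t^{(a_j)}$ to $X_t^j$. For $\bt\in\bZ^{s-1}$ set $\tau_s=0$ and
\[
\gamma=\gamma(\bt)=\max_{j\le s}\tau_j-\min_{j\le s}\tau_j,\qquad
\mu_\nu=\E\prod_{j\in\nu}X^j_{\tau_j}
\quad(\nu\subseteq\{1,\ldots,s\}).
\]
Note that $\|\bt\|_\infty\le\gamma\le2\|\bt\|_\infty$. The cumulant
function and the $s$-th order spectral density are
\[
C(\bt)=\sum_{\{\nu_1,\ldots,\nu_p\}}(-1)^{p-1}(p-1)!\,
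\mu_{\nu_1}\cdots\mu_{\nu_p},\qquad
f(\bw)=\frac{1}{(2\pi)^{s-1}}\sum_{\bt}C(\bt)e^{-i\bt\cdot\bw},
\]
the first sum being over the partitions of $\{1,\ldots,s\}$. We assume
$\|C\|_1=\sum_{\bt}|C(\bt)|<\infty$. When $s\ge4$, we assume the same
of the cumulant function of any two or more of $X^1,\ldots,X^s$, as is
customary \cite{BR}.

Let $T_\nu$ be the set of $t$ such that $1\le t+\tau_j\le N$ for all
$j\in\nu$. If $\gamma<N$, then $T=T_{\{1,\ldots,s\}}$ has $N-\gamma$
elements and lies in every $T_\nu$. Let $\hat\mu_\nu$ be the average
of $\prod_{j\in\nu}X^j_{t+\tau_j}$ over $t\in T_\nu$, and let
$\bar X^j$ be the sample mean of $X^j$. The sample cumulants of
\cite{BP} are
\begin{align}
\widehat C(\bt)&=\frac1N\sum_{t\in T}\prod_{j=1}^s
\bigl(X^j_{t+\tau_j}-\bar X^j\bigr)&&(s=2,3),\label{eq:centered}\\
\widehat C(\bt)&=\sum_{\{\nu_1,\ldots,\nu_p\}}(-1)^{p-1}(p-1)!\,
\hat\mu_{\nu_1}\cdots\hat\mu_{\nu_p}&&(s\ge4).\label{eq:partition}
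\end{align}
Write $N_{\bt}$ for the smallest divisor that occurs. Thus $N_{\bt}=N$
in (\ref{eq:centered}) and $N_{\bt}=N-\gamma$ in (\ref{eq:partition}).

Given a window $\lambda:\bR^{s-1}\to\bR$ and a bandwidth $M=M(N)>0$,
put $\lambda_M(\bt)=\lambda(\bt/M)$ and
\[
\hat f(\bw)=\frac{1}{(2\pi)^{s-1}}\sum_{\bt\in L}
\lambda_M(\bt)\widehat C(\bt)e^{-i\bt\cdot\bw},\qquad
L=\{\bt\in\bZ^{s-1}:\|\bt\|<N,\ \gamma<N\}.
\]
We require of the window that
\begin{itemize}
\item[(a)] $\lambda(\bm{x})=1$ whenever $\|\bm{x}\|\le b$, where $b>0$;
\item[(b)] $|\lambda|\le1$;
\item[(c)] $\sum_{\bt\in L}|\lambda_M(\bt)|/N_{\bt}=O(M^{s-1}/N)$.
\end{itemize}
For the bandwidths below, (c) is automatic if $\lambda$ has compact
support; see also Remark \ref{rmk:windows}. As in \cite{BP}, the order
of the variance is a hypothesis:
\begin{equation}\label{eq:var}
\var\hat f(\bw)=O(M^{s-1}/N).
\end{equation}

\begin{theorem}\label{thm}
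Under the assumptions above, the following hold as $N\to\infty$.
\begin{itemize}
\item[(i)] If $\sum_{\bt}\|\bt\|^k|C(\bt)|<\infty$ with $k\ge1$, and
$M\sim aN^{1/(2k+s-1)}$ with $a>0$, then
\[
\sup_{\bw}|\bias\hat f(\bw)|=o\bigl(N^{-k/(2k+s-1)}\bigr),\qquad
\MSE\hat f(\bw)=O\bigl(N^{-2k/(2k+s-1)}\bigr).
\]
\item[(ii)] Let $|C(\bt)|\le De^{-d\|\bt\|}$ with $d,D>0$, and let
$M\sim A\log N$ with $A\ge1/(2db)$. If $A=1/(2db)$, suppose also that
\begin{equation}\label{eq:end}
M^{s-2}e^{-dbM}=O(N^{-1/2}).
\end{equation}
Then
\[
\sup_{\bw}|\bias\hat f(\bw)|=O(N^{-1/2}),\qquad
\MSE\hat f(\bw)=O\bigl((\log N)^{s-1}/N\bigr).
\]
\item[(iii)] If $C$ vanishes outside $\|\bt\|\le q$, and $M$ is a
constant with $bM\ge q$, then
\[
\sup_{\bw}|\bias\hat f(\bw)|=O(1/N),\qquad\MSE\hat f(\bw)=O(1/N).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rmk:changes}
The statement differs from \cite[Theorem 1]{BP} as follows. It becomes
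false if any one of these changes is undone.
\begin{enumerate}
\item The MSE in (ii) has $(\log N)^{s-1}$ in place of $\log N$
(Section \ref{ex:log}).
\item Condition (\ref{eq:end}) is added at the single value
$A=1/(2db)$ (Section \ref{ex:ar}). It holds, for instance, when
$dbM\ge\frac12\log N+(s-2)\log\log N$.
\item The sum in (c) has absolute values, which the original proof
uses tacitly (Section \ref{ex:abs}).
\item For $s\ge4$ only, summability is required of the lower-order
cumulants too, and (c) has the divisor $N-\gamma$ in place of $N$
(Section \ref{ex:four}).
\end{enumerate}
The assumption $\lambda\in\mathrm{L}_2$ of \cite{BP} is not needed.
\end{remark}

\begin{remark}\label{rmk:windows}
For the bandwidths of the theorem, (c) holds for every bounded window
with $\lambda(\bm{x})=O(\|\bm{x}\|^{-\beta})$, $\beta>s-1$. The lags
with $\gamma\le N/2$ contribute at most
$(2/N)\sum_{\bt}|\lambda_M(\bt)|=O(M^{s-1}/N)$. Each larger value of
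$\gamma$ is taken by $O(N^{s-2})$ lags, so the rest contribute
$O((M/N)^\beta N^{s-2}\log N)=o(M^{s-1}/N)$.
\end{remark}

\begin{remark}
The proof also covers each formula outside its indicated range, with
$N_{\bt}=N$. One may use (\ref{eq:centered}) for $s\ge4$ if $C$ is
taken to be the central moment, as in the computation in \cite{BP}. No
lower-order assumption is then needed. One may use
(\ref{eq:partition}) for $s\le3$ if the covariances are absolutely
summable: in the proof of Lemma \ref{lem}, list the singleton blocks
first.
\end{remark}

\section{Counterexamples}

Each model below satisfies the hypotheses of \cite[Theorem 1]{BP} as
printed, including (\ref{eq:var}), and violates a conclusion. In place
of (c), that paper asks that
\begin{equation}\label{eq:signed}
M^{1-s}\sum_{\|\bt\|\le N}\lambda_M(\bt)\quad
\text{have a finite limit when $M\to\infty$ and $M/N\to0$.}
\end{equation}
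By the truncated window we mean the indicator of $\|\bm{x}\|\le1$.

\subsection{IID Gaussian data}\label{ex:log}

Let $X^1,\ldots,X^s$ be independent sequences of iid standard normal
variables. Use the truncated window and $M\sim A\log N$. Then
$C\equiv0$ and $\E\hat f=f=0$.

The averages $Z(\bt)=\hat\mu_{\{1,\ldots,s\}}$ at different lags are
orthogonal, and $\E Z(\bt)^2=1/(N-\gamma)$. Expand
(\ref{eq:centered}) or (\ref{eq:partition}) for $\|\bt\|\le M$. The
leading term is $Z(\bt)$, times $1-\gamma/N$ in the first case. Every
other term contains at least two independent averages, each of
$\mathrm{L}_2$ norm $O(N^{-1/2})$. Hence
$\|\widehat C(\bt)-Z(\bt)\|_2=O(1/N)$ uniformly, and
\[
(2\pi)^{s-1}\|\hat f(\bw)\|_2
=\Bigl(\sum_{\|\bt\|\le M}\frac1{N-\gamma}\Bigr)^{1/2}
+O\Bigl(\frac{M^{s-1}}N\Bigr)
\asymp\Bigl(\frac{M^{s-1}}N\Bigr)^{1/2}.
\]
The variance and the MSE therefore have exact order
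$(\log N)^{s-1}/N$. This is not $O((\log N)/N)$ when $s\ge3$.

\subsection{AR model}\label{ex:ar}

Let $s=2$, let the series be scalar, centered and Gaussian, and let
$\lambda$ be even. Then $\hat f(\omega)$ is the quadratic form in the
data with matrix $PHP$, where $P$ is the centering projection and
$H_{uv}=\lambda_M(u-v)\cos((u-v)\omega)/(2\pi N)$. The covariance
matrix $\Sigma$ of the data has operator norm at most $\|C\|_1$. In
terms of the Frobenius norm,
\begin{equation}\label{eq:gauss}
\var\hat f(\omega)=2\|\Sigma^{1/2}PHP\Sigma^{1/2}\|_F^2
\le2\|C\|_1^2\|H\|_F^2
=O\Bigl(\frac1N\sum_\tau\lambda_M(\tau)^2\Bigr).
\end{equation}

Take the AR(1) series with $C(\tau)=e^{-|\tau|}$ and the truncated
window, so that $d=b=1$ and (\ref{eq:var}) holds. By Lemma \ref{lem}
and (\ref{eq:split}), the bias at $\omega=0$ is
$-\pi^{-1}\sum_{\tau>M}e^{-\tau}+O(M/N)$. For $M\sim\frac12\log N$,
this is $O(N^{-1/2})$ exactly when (\ref{eq:end}) holds. With
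$M=\frac12\log N-\sqrt{\log N}$, the bias has order
$N^{-1/2}e^{\sqrt{\log N}}$, and both conclusions of (ii) fail.

\subsection{An oscillating window}\label{ex:abs}

Let $s=2$ with iid standard normal data and $M=1$. Put $\lambda(x)=1$
for $|x|\le1$ and $\lambda(x)=\cos(\pi x)/|x|$ otherwise. This window
satisfies (\ref{eq:signed}). Indeed, the terms with $|\tau|\le hM$
form a Riemann sum, and the others total $O(1/h)$ by summation by
parts. By (\ref{eq:gauss}) the variance is $O(1/N)$. However,
$\E\widehat C(\tau)-C(\tau)=-(N-|\tau|)/N^2$. The bias at $\omega=\pi$
is thus asymptotic to $-(\log N)/(\pi N)$, contrary to (iii).

\subsection{Two fourth-order models}\label{ex:four}

First let $\bm{X}_t=(-1)^t(\varepsilon,\varepsilon')$, with
independent symmetric signs $\varepsilon,\varepsilon'$, and take
$(a_1,\ldots,a_4)=(1,1,2,2)$. This series is stationary, and
$C\equiv0$ by independence, but its covariances are not summable. Use
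the truncated window with a constant $M$ so small that only
$\bt=\bm{0}$ has nonzero weight. Since
$\varepsilon^2\varepsilon'^2=1$, the estimate $\widehat C(\bm{0})$ is
nonrandom. It tends to $-2$, the fourth cumulant of a symmetric sign.
So $\hat f$ has variance zero and is inconsistent.

Next let the data be iid symmetric signs, with $s=4$, $M=1$ and the
sup norm. Put $\lambda=1$ on $\|\bm{x}\|\le1/2$, put
$\lambda(n,0,n)=n^{-1/2}$ for $n=2,4,8,\ldots$, and put $\lambda=0$
elsewhere. This window is nonnegative and satisfies (\ref{eq:signed}).

If $\gamma\le N/2$, changing one observation changes $\widehat C(\bt)$
by $O(1/N)$. A function of $N$ independent variables, each of which
can change it by at most $\delta$, has variance at most $N\delta^2$
\cite{S}. So these $\widehat C(\bt)$ have standard deviation
$O(N^{-1/2})$, and their weights are summable. At most one other lag
in $L$ has nonzero weight. That weight is $O(N^{-1/2})$ and
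$\widehat C$ is bounded, so (\ref{eq:var}) holds.

Now let $N=n+1$ with $n$ a power of two. In $\widehat C(n,0,n)$, the
partitions without singletons contribute $1-3=-2$, and the others
contribute $O(|\bar X|)$. By Lemma \ref{lem}, the remaining lags add
$O(1/N)$ to the bias. Along these $N$, the bias at $\bw=\bm{0}$ is
therefore asymptotic to $-2(2\pi)^{-3}N^{-1/2}$, contrary to (iii).

\section{Conclusions}

Up to a constant, the bias of a flat-top estimator is at most the
cumulant mass outside the flat region plus $M^{s-1}/N$. The three
parts of Theorem \ref{thm} differ only in the size of that mass. Under
geometric decay the MSE is within a factor $(\log N)^{s-1}$ of the
parametric rate, and for bandwidths of order $\log N$ this factor
cannot be reduced in general.

\appendix

\section{Technical proofs}

We use the standard formula expressing moments through cumulants
\cite{LS}:
\begin{equation}\label{eq:mc}
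\E\prod_{j\in S}\xi_j=\sum_{\mathcal P}\prod_{B\in\mathcal P}
\cum(\xi_j:j\in B),
\end{equation}
where $\mathcal P$ runs over the partitions of the finite set $S$. It
is needed only for $s\ge4$.

\begin{lemma}\label{lem}
If $\sup_{\bt}\|\bt\|\,|C(\bt)|<\infty$, there is a constant $K$ such
that
\[
|\E\widehat C(\bt)-C(\bt)|\le K/N_{\bt}
\qquad\text{for all $N$ and all $\bt\in L$.}
\]
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem}.}
If $U$ is the average of a sequence $U_t$ over $n$ distinct times,
then by linearity of the covariance
\begin{equation}\label{eq:swap}
|\E[UV]-\E U\,\E V|\le\frac1n\sum_{t\in\bZ}|\cov(U_t,V)|.
\end{equation}
This bounds the cost of replacing $U$ by its mean. We apply it to the
averages in $\widehat C$ in turn.

\emph{Estimator (\ref{eq:centered}).} Neither $C$ nor $\widehat C$
changes when a constant is added to the series, so assume the mean is
zero. In $\prod_j(X^j_{t+\tau_j}-\bar X^j)$, replace
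$\bar X^1,\ldots,\bar X^s$ successively by $0$. At step $j$, the
product $V$ of the other factors is a linear combination of monomials
$\prod_{i\ne j}X^i_{v_i}$, with coefficients of absolute sum at most
$2^{s-j}$. The covariance of $X^j_v$ with such a monomial is a value
of $C$, and different $v$ give different lags. So step $j$ costs at
most $2^{s-j}\|C\|_1/N$. The final product has mean $C(\bt)$, and
there are $N-\gamma$ values of $t$. Hence
\[
|\E\widehat C(\bt)-C(\bt)|\le\frac{2^s\|C\|_1+\gamma|C(\bt)|}{N},
\]
and the numerator is bounded by hypothesis.

\emph{Estimator (\ref{eq:partition}).} The cumulants involved are
bounded by assumption, and so are the moments, by (\ref{eq:mc}). In
$\hat\mu_{\nu_1}\cdots\hat\mu_{\nu_p}$, replace the first $p-1$
factors successively by their means. The result has mean
$\mu_{\nu_1}\cdots\mu_{\nu_p}$. At step $\ell$ we have
$U_t=\prod_{j\in\nu_\ell}X^j_{t+\tau_j}$ and $n\ge N-\gamma$. The
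factor $V$ is a bounded constant times an average of monomials
$W=\prod_{j\in J}X^j_{v_j}$, where
$J=\nu_{\ell+1}\cup\cdots\cup\nu_p$.

Expand $\E[U_tW]$ by (\ref{eq:mc}). The partitions with no block
meeting both $\nu_\ell$ and $J$ add up to $\E U_t\,\E W$. Every other
partition has such a block. As $t$ varies, the cumulant of that block
is evaluated at distinct lags, so its absolute sum over $t$ is at most
the $\ell_1$ norm of its cumulant function. The other factors are
bounded. Thus $\sum_t|\cov(U_t,W)|$ is bounded uniformly in $\bt$ and
the $v_j$, and each step costs $O(1/(N-\gamma))$. Summing over the
finitely many partitions in (\ref{eq:partition}) gives the lemma.
\hfill$\square$

\vspace{.4cm}

\noindent{\sc Proof of Theorem \ref{thm}.}
By the definitions of $\hat f$ and $f$,
\begin{equation}\label{eq:split}
\begin{split}
(2\pi)^{s-1}\bias\hat f(\bw)
={}&\sum_{\bt\in\bZ^{s-1}}\bigl(\lambda_M(\bt)1_L(\bt)-1\bigr)
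C(\bt)e^{-i\bt\cdot\bw}\\
&+\sum_{\bt\in L}\lambda_M(\bt)
\bigl(\E\widehat C(\bt)-C(\bt)\bigr)e^{-i\bt\cdot\bw}.
\end{split}
\end{equation}
In all three cases Lemma \ref{lem} applies. Also $M/N\to0$, so for
large $N$ the set $L$ contains every lag with $\|\bt\|\le bM$. Use (a)
and (b) in the first sum, and the lemma and (c) in the second. With
$R(x)=\sum_{\|\bt\|>x}|C(\bt)|$, this gives
\[
\sup_{\bw}|\bias\hat f(\bw)|
\le\frac{2R(bM)}{(2\pi)^{s-1}}+O\Bigl(\frac{M^{s-1}}N\Bigr).
\]
By (\ref{eq:var}), the MSE is $|\bias\hat f(\bw)|^2+O(M^{s-1}/N)$. It
remains only to estimate $R(bM)$.

\vspace{.2cm}

\noindent{\sc Proof of ({\rm i}).}
We have
$R(bM)\le(bM)^{-k}\sum_{\|\bt\|>bM}\|\bt\|^k|C(\bt)|=o(M^{-k})$ and
$M^{s-1}/N\asymp M^{-2k}$. So the bias is $o(M^{-k})$ and the MSE is
$O(M^{-2k})$.

\vspace{.2cm}

\noindent{\sc Proof of ({\rm ii}).}
For $x\ge1$, comparison of volumes shows that the shell
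$x<\|\bt\|\le x+1$ contains $O(x^{s-2})$ lattice points. Summing over
shells gives $R(bM)=O(M^{s-2}e^{-dbM})$. This is $O(N^{-1/2})$: if
$dbA>1/2$, because $M^{s-2}e^{-dbM}=N^{-dbA+o(1)}$, and if $dbA=1/2$,
by (\ref{eq:end}). Both rates follow, since
$M^{s-1}/N\asymp(\log N)^{s-1}/N$.

\vspace{.2cm}

\noindent{\sc Proof of ({\rm iii}).}
Here $R(bM)=0$ and $M^{s-1}/N=O(1/N)$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{BP}
A. Berg and D. N. Politis.
Higher-order estimation of $s$-th order spectra with flat-top
lag-windows. arXiv:math/0612681, 2006. Journal version: Higher-order
accurate polyspectral estimation with flat-top lag-windows.
\emph{Ann. Inst. Statist. Math.}, 61(2):477--498, 2009.

\bibitem{BR}
D. R. Brillinger and M. Rosenblatt.
Asymptotic theory of estimates of $k$-th order spectra.
In \emph{Spectral Analysis of Time Series}, pages 153--188. Wiley,
New York, 1967.

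\bibitem{DSY}
S. Das, S. Subba Rao, and J. Yang.
Spectral methods for small sample time series: A complete periodogram
approach. arXiv:2007.00363, 2020.

\bibitem{LS}
V. P. Leonov and A. N. Shiryaev.
On a method of calculation of semi-invariants.
\emph{Theory Probab. Appl.}, 4:319--329, 1959.

\bibitem{LRa}
K. S. Lii and M. Rosenblatt.
Cumulant spectral estimates: bias and covariance.
In \emph{Limit Theorems in Probability and Statistics (P\'ecs, 1989)},
pages 365--405. North-Holland, Amsterdam, 1990.

\bibitem{LRb}
K. S. Lii and M. Rosenblatt.
Asymptotic normality of cumulant spectral estimates.
\emph{J. Theoret. Probab.}, 3(2):367--385, 1990.

\bibitem{P}
E. Parzen.
On consistent estimates of the spectrum of a stationary time series.
\emph{Ann. Math. Statist.}, 28:329--348, 1957.

\bibitem{PR}
D. N. Politis and J. P. Romano.
Bias-corrected nonparametric spectral estimation.
\emph{J. Time Ser. Anal.}, 16(1):67--103, 1995.

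\bibitem{S}
J. M. Steele.
An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.}, 14(2):753--758, 1986.

\bibitem{TZHW}
R. Tang, A. R. Zhang, Y. Han, and W. B. Wu.
Bandable cumulant tensors: Optimal estimation and applications in
non-Gaussian data modeling. arXiv:2608.10161, 2026.

\bibitem{ZP}
T. Zhu and D. N. Politis.
Higher-order accurate spectral density estimation of functional time
series. arXiv:1812.03240, 2018.

\end{thebibliography}

\end{document}
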